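\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Cr}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The mean absolute deviation of independent sums\\
with a small fourth Lyapunov ratio,\\
and the extremality of the fair coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a sum of independent centred random variables $X_i$ with finite fourth moments and
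$\E S^2=1$, and put $N=1/\sum\E X_i^4$. We prove that, once $N$ exceeds an absolute constant,
\[
	\Bigl|\log\frac{\E|S|}{\sqrt{2/\pi}}\Bigr|
	\le\log\frac{\sqrt{N/2}\;\Gamma(N/2)}{\Gamma((N+1)/2)}<\frac1{4N}.
\]
Equality holds in the first inequality only for $N$ tosses of a fair coin. Thus De~Moivre's
formula gives the exact worst case of the normal approximation to the mean absolute deviation,
from below for large even $N$ and from above for large odd $N$. The summands need not be
symmetric or identically distributed, and there is no lattice or smoothness condition. The lower
bound is proved for $N\ge1600$; the threshold for the upper bound is not computed. The upper
bound rests on an extension of De~Moivre's formula to all sums of bounded independent variables.
As a consequence, for large odd $N$, majority on $N$ bits has the largest first-level Fourier
weight among all Boolean functions whose first-level coefficients do not exceed its own in
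absolute value.
\end{abstract}

% =====================================================================
\section{Introduction}

Let $X_1,\dots,X_n$ be independent real random variables with mean zero and finite fourth
moments. We call $S=X_1+\dots+X_n$ a \emph{standardised sum} if $\E S^2=1$, and then write
\begin{equation}\label{eq:LNR}
	L:=\sum_{i=1}^n\E X_i^4,\qquad N:=\frac1L,\qquad R:=\frac{\E|S|}{\sqrt{2/\pi}} .
\end{equation}
Here $L$ is the fourth Lyapunov ratio, $N$ is an effective sample size, and $R$ compares the
mean absolute deviation with its Gaussian value. We say that $S$ is a \emph{fair-coin sum} if
$N$ is an integer, exactly $N$ of the summands take the values $\pm N^{-1/2}$ with probability
$\frac12$ each, and the others vanish.

For the binomial law, $R$ is known exactly from De~Moivre's formula \cite{dz}.
Elezovi\'c~\cite{e1} derived from that formula the complete expansion of $\log R$ in inverse
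powers of the number of trials, and treated the other classical discrete laws in \cite{e2}. The
first binomial coefficient, which goes back to Frame~\cite{frame} and Johnson~\cite{johnson}, is
\begin{equation}\label{eq:frame}
	a_1(h;p)=\frac1{12}-\frac{B_2(h)}{2pq},\qquad B_2(h)=h^2-h+\frac16,
\end{equation}
where $q=1-p$ and $h$ is the distance from the mean to the next lattice point. At an integer
mean the series is enveloping \cite[\S5]{e1}. For $p=\frac12$ it then represents $-\omega(1/N)$,
where
\begin{equation}\label{eq:omega}
	\omega\Bigl(\frac1N\Bigr):=\log\frac{\sqrt{N/2}\;\Gamma(N/2)}{\Gamma((N+1)/2)}
	\sim\frac1{4N}-\frac1{24N^3}+\frac1{20N^5}-\cdots .
\end{equation}
We use \eqref{eq:omega} as the definition of $\omega$ for all real $N>0$.

These results describe the error of the Gaussian approximation one family at a time. Even within
one family the sign of the error depends on the lattice position, so that truncations are in
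general not bounds, as is pointed out in \cite{e1}. We ask how large the error can be for an
arbitrary sum with a given $L$.

For general summands, the mean central limit theorem of Goldstein~\cite{goldstein} and
Tyurin~\cite{tyurin} gives $|\E|S|-\sqrt{2/\pi}|\le\sum\E|X_i|^3\le\sqrt L$, whereas
\eqref{eq:frame} suggests the order $L$. Edgeworth expansions \cite{petrov} reach that order for
a fixed law under a lattice or Cram\'er condition, but their remainders are not uniform over all
laws. Berend and Kontorovich~\cite{bk} give non-asymptotic bounds for the binomial, and
Mattner~\cite{mattner} gives the optimal lower bound in terms of $\E|X_1|$ for identically
distributed summands. The optimal Berry--Esseen type theorem of Mattner and Shevtsova~\cite{ms}
concerns test functions with a Lipschitz second derivative. It does not cover $|x|$, whose kink
produces the lattice term in \eqref{eq:frame}.

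More is known for weighted sums of fair signs, $S=\sum a_i\varepsilon_i$.
Haagerup~\cite{haagerup} proved that $R\ge\sum a_i^2e^{-\omega(a_i^2)}$. K\"onig, Sch\"utt and
Tomczak-Jaegermann~\cite{kst} bounded $|R-1|$ by a multiple of $\max|a_i|$, and Yu~\cite{yu}
recently showed that the sharp rate is quadratic in $\max|a_i|$. For moments of higher order,
Gao and Qian~\cite{gq} obtained sharp bounds in terms of $\sum a_i^4$.

We show that, for small $L$, the gamma quotient \eqref{eq:omega} bounds the error on both sides
for every standardised sum. There are two main results.

\begin{itemize}
\item[(A)] \emph{The lower bound.} If $N\ge1600$, then $\log R\ge-\omega(L)$, with equality only
	for a fair-coin sum with $N$ even; see Theorem~\ref{thm:lower}.
\item[(B)] \emph{The upper bound.} There is an absolute constant $N_0$ such that $N\ge N_0$
	implies $\log R\le\omega(L)$, with equality only for a fair-coin sum with $N$ odd; see
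	Theorem~\ref{thm:upper}.
\end{itemize}

For sums of fair signs, (A) follows from Haagerup's inequality by convexity, so its content is
the passage to arbitrary laws. We know of no earlier form of (B), even for sums of fair signs.
Both bounds are attained, so in their range they determine the extreme values of $\E|S|$ under
the constraint $L\le1/N$ exactly; see Corollary~\ref{cor:extreme}.

\medskip\noindent
\textbf{Conventions.} The letters $C$ and $c$ denote positive absolute constants, which may
change from line to line. These constants, and all $O$- and $o$-terms, are uniform in $n$ and in
the laws of the summands; $o(1)$ refers to $L\to0$. For a standardised sum we put
\[
	w_i=\sigma_i^2:=\E X_i^2,\qquad V_i:=\Var(X_i^2),\qquad V:=\sum_iV_i ,
\]
so that
\begin{equation}\label{eq:basic}
	\sum_iw_i=1,\qquad \sum_iw_i^2=L-V,\qquad w_i\le\sqrt L .
\end{equation}
Further, $(X_i')$ is an independent copy of $(X_i)$, and
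\[
	T_i:=S-X_i,\qquad S^i:=T_i+X_i',\qquad d_i:=|X_i-X_i'| .
\]
We write $\E[Y;A]$ for $\E(Y\mathbf 1_A)$.

\medskip
The main device is the identity of Section~\ref{sec:identity}, which writes $1/\E|S|$ as an
integral over exponential tilts. For an odd number of fair coins this integral is a beta
integral equal to $\sqrt{2\pi}\,e^{-\omega(L)}$, up to a factor $2$. We can therefore compare a
general sum with the fair coin under the integral sign, and every error term vanishes when the
sum is itself a fair-coin sum.

% =====================================================================
\section{The gamma quotient of the fair coin}\label{sec:omega}

We collect the classical properties of $\omega$ that will be used.

\begin{lemma}\label{lem:omega}
For $t>0$,
\begin{equation}\label{eq:omega-int}
	\omega(t)=\int_0^\infty e^{-s}\,\frac{\tanh(ts/2)}{2s}\,ds .
\end{equation}
Hence $\omega$ is increasing and strictly concave, $0<\omega(t)<t/4$, and
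$\frac14-\frac{t^2}8\le\omega'(t)<\frac14$. For every real $N>0$,
\begin{equation}\label{eq:beta}
	\int_{\R}\frac{dy}{\cosh^{N+1}(y/\sqrt N)}=\sqrt{2\pi}\,e^{-\omega(1/N)} .
\end{equation}
A fair-coin sum has $\log R=-\omega(L)$ if $N$ is even, and $\log R=\omega(L)$ if $N$ is odd.
\end{lemma}

\begin{proof}
Let $\mu(x)=\int_0^\infty\varphi(u)e^{-xu}\,du$, with
$\varphi(u)=\frac1u\bigl(\frac12\coth\frac u2-\frac1u\bigr)$, be the remainder in Binet's first
formula for $\log\Gamma(x)$ \cite[\S12.31]{ww}. The duplication formula gives
$\omega(1/N)=2\mu(N/2)-\mu(N)$; compare \cite[\S5]{e1}. Since
$4\varphi(2u)-\varphi(u)=\tanh(u/2)/(2u)$, this is \eqref{eq:omega-int}. Thus
$\omega'(t)=\frac14\int_0^\infty e^{-s}\cosh^{-2}(ts/2)\,ds$, which is strictly decreasing, and
the bounds follow from $1-x^2\le\cosh^{-2}x<1$ for $x>0$.

The integral in \eqref{eq:beta} equals $\sqrt N\,\mathrm B(\frac12,\frac{N+1}2)$, which is the
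stated value. Finally, by De~Moivre's formula the sum of $N$ fair signs has mean absolute value
$2\Gamma(\frac{N+1}2)/(\sqrt\pi\,\Gamma(\frac N2))$ for even $N$, and
$2\Gamma(\frac N2+1)/(\sqrt\pi\,\Gamma(\frac{N+1}2))$ for odd $N$. Divide by $\sqrt{2N/\pi}$.
\end{proof}

% =====================================================================
\section{De~Moivre's formula for a general sum}\label{sec:identity}

Exchanging $X_i$ and $X_i'$ shows that
\begin{equation}\label{eq:cov}
	\Cov\bigl(X_i,\mathbf 1_{\{S>0\}}\bigr)=\E\bigl[d_i;\ S^i\le0<S\bigr].
\end{equation}
The sum of these quantities over $i$ is $\E S_+=\frac12\E|S|$. Hence there is a probability
measure $\Q$ on triples $(I,X,X')$, where $I\in\{1,\dots,n\}$ is a random index, such that
\begin{equation}\label{eq:Q}
	\E_\Q F(I,X,X')=\frac2{\E|S|}\sum_{i=1}^n\E\bigl[d_i\,F(i,X,X');\ S^i\le0<S\bigr].
\end{equation}
It describes a resampling of one summand that carries the sum across zero. Put $\zeta:=S+X_I'$.
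Since also $\zeta=S^I+X_I$, we have $X_I'<\zeta\le X_I$ under $\Q$.

\begin{proposition}[The tilted form of De~Moivre's formula]\label{prop:identity}
Let $X_1,\dots,X_n$ be independent, centred, bounded and not all zero. Put $M_i(y)=\E e^{yX_i}$
and $M=\prod_iM_i$. Then
\begin{equation}\label{eq:identity}
	\frac2{\E|S|}=\int_\R\E_\Q\,\frac{e^{y\zeta}}{M(y)\,M_I(y)}\;dy .
\end{equation}
\end{proposition}

\begin{proof}
Let $\Pr_y$ be the measure under which all $X_i$ and $X_i'$ are independent, with their laws
multiplied by $e^{yx}/M_i(y)$. Identity \eqref{eq:cov} also holds under $\Pr_y$. Therefore
\[
	\frac d{dy}{\Pr}_y\{S>0\}=\sum_i\Cov_y\bigl(X_i,\mathbf 1_{\{S>0\}}\bigr)
	=\sum_i\frac{\E\bigl[d_i\,e^{y(S+X_i')};\ S^i\le0<S\bigr]}{M(y)\,M_i(y)} .
\]
As $S$ takes both signs, $M(y)\to\infty$ for $y\to\pm\infty$. So $\Pr_y\{S>0\}$ tends to $0$ at
$-\infty$ and to $1$ at $+\infty$. Integrate over $\R$ and use \eqref{eq:Q}.
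\end{proof}

The differentiation in this proof is the Margulis--Russo formula \cite{russo}, taken along an
exponential family.

\begin{example}[The binomial law]
Let the $X_i$ be centred Bernoulli variables with parameter $p$, and let
$\nu=\lfloor np\rfloor+1$. Under $\Q$ we have $S=\nu-np$ and $X_I'=-p$, so $\zeta$ is constant.
Then \eqref{eq:identity} reads
\[
	\frac2{\E|S|}=\int_\R\frac{e^{\nu y}\,dy}{(q+pe^y)^{n+1}}
	=\frac{\mathrm B(\nu,n+1-\nu)}{p^\nu q^{n+1-\nu}} .
\]
This is De~Moivre's formula $\E|S|=2\nu q\binom n\nu p^\nu q^{n-\nu}$.
\end{example}

% =====================================================================
\section{The lower bound}\label{sec:lower}

We follow Haagerup~\cite{haagerup} in separating the summands on the Fourier side. A general law
is then treated by convexity, a step used for certain symmetric laws by Havrilla and
Tkocz~\cite{ht}. The next two lemmas keep the loss in that step small enough for the sharp
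bound to survive.

\begin{lemma}\label{lem:third}
If $X$ is centred with variance $\sigma^2$, and $X'$ is an independent copy, then
$\E|X-X'|^3\ge4\sigma^3$.
\end{lemma}

\begin{proof}
Let $A(t)$ be the smaller of $\E(X-t)_+$ and $\E(t-X)_+$. The larger is $A(t)+|t|$, and
$\int_\R A=\sigma^2/2$. Since $(x-x')_+^3=6\int_\R(x-t)_+(t-x')_+\,dt$,
\[
	\E|X-X'|^3=12\int_\R A(t)\bigl(A(t)+|t|\bigr)\,dt
	\ge12\int_\R\Bigl(\sigma A(t)-\frac{(\sigma-|t|)_+^2}4\Bigr)dt=4\sigma^3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:betaprime}
Let $k\ge20$ be real, and let $\tau$ have the density
$\rho(x)=x^{-1/2}(1+x)^{-k-1}/\mathrm B(\frac12,k+\frac12)$ on $(0,\infty)$. Then, for $r>0$,
\[
	\E\bigl(1-\tau(r^2-1)\bigr)_+^{1/2}\ \ge\ 1-\frac{r^2-1}{4k-2}-\frac{0.225\,(r-1)^2}{k}.
\]
\end{lemma}

\begin{proof}
Put $u=r^2-1$ and $\delta(x)=1-\frac x2-(1-x)_+^{1/2}$. We have $\E\tau=1/(2k-1)$ and
$\E\tau^2=3/((2k-1)(2k-3))$. The claim is therefore that
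$\E\delta(\tau u)\le0.225\,(r-1)^2/k$.

For $x\le1$ we have $\delta(x)=\frac12x^2(1+\sqrt{1-x})^{-2}$, and for $x\ge1$ we have
$\delta(x)=1-\frac x2$. Consequently
\[
	\delta(x)\le\frac{x^2}2\quad(x\in\R),\qquad \delta(x)\le0\quad(x\ge2),\qquad
	\int_0^2\frac{\delta(x)}{x^2}\,dx=\frac{\log2}2 .
\]
If $r\le\frac{11}5$, the first of these gives
\[
	\E\delta(\tau u)\le\frac{3(r+1)^2(r-1)^2}{2(2k-1)(2k-3)}\le\frac{0.213\,(r-1)^2}k .
\]

Now let $r>\frac{11}5$, so that $0<u\le\frac83(r-1)^2$. With $s=x/(1+x)$,
\[
	x^{3/2}(1+x)^{-k-1}=s^{3/2}(1-s)^{k-1/2}\le\Bigl(\frac3{2e(k-\frac12)}\Bigr)^{3/2}.
\]
Log-convexity of $\Gamma$ gives $1/\mathrm B(\frac12,k+\frac12)\le\sqrt{(k+\frac12)/\pi}$. Hence
$x^2\rho(x)\le0.2433/k$ for $k\ge20$, and
\[
	\E\delta(\tau u)\le\frac{0.2433}k\int_0^{2/u}\frac{\delta(xu)}{x^2}\,dx
	=\frac{0.2433\log2}{2k}\,u\le\frac{0.225\,(r-1)^2}k .\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
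Let $S$ be a standardised sum with $L\le\frac1{10}$ and $\max_iw_i\le\frac1{40}$; both conditions
hold if $N\ge1600$. Then, for every real $x$,
\begin{equation}\label{eq:lower}
	\E|S-x|\ \ge\ \sqrt{\frac2\pi}\,\Bigl(e^{-\omega(L)}+\frac V{1000}\Bigr).
\end{equation}
In particular $\log R\ge-\omega(L)$, with equality if and only if $S$ is a fair-coin sum and $N$
is even.
\end{theorem}

\begin{proof}
Discard the summands that vanish, and let $\phi_i$ be the characteristic function of $X_i$. We
use $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$, and then the arithmetic--geometric mean
inequality with weights $w_i$:
\begin{equation}\label{eq:haagerup}
	\E|S-x|\ge\frac2\pi\int_0^\infty\frac{1-\prod_i|\phi_i(t)|}{t^2}\,dt\ge\sum_iH_i,
	\qquad H_i:=\frac{2w_i}\pi\int_0^\infty\frac{1-|\phi_i(t)|^{1/w_i}}{t^2}\,dt .
\end{equation}

Fix $i$, and put $k=1/(2w_i)\ge20$ and $r=d_i/(2\sigma_i)$. Since $\E\,2r^2=1$, we may use $2r^2$
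as a density; let $\tilde\E$ be the resulting expectation. Then $\tilde\E r\ge1$ by
Lemma~\ref{lem:third}, and $\E d_i^4=2V_i+8w_i^2$. Thus
\begin{equation}\label{eq:r}
	\tilde\E(r-1)^2\le\tilde\E(r^2-1)=\frac{V_i}{4w_i^2}.
\end{equation}
Also $|\phi_i(t)|^2=1-\tilde\E\,r^{-2}\sin^2(\sigma_irt)$, so Jensen's inequality gives
\[
	|\phi_i(t)|^{2k}\le\tilde\E\bigl(1-r^{-2}\sin^2(\sigma_irt)\bigr)_+^k .
\]
Insert this in $H_i$, put $s=\sigma_irt$, and fold the integral onto $(0,\frac\pi2)$ by means of
$\sum_{j\in\mathbb Z}(s+j\pi)^{-2}=\sin^{-2}s$. Next integrate by parts and put $\sin s=rv$.
Finally put $v^2=\tau/(1+\tau)$. These three steps give
\begin{align*}
	H_i&\ge\tilde\E\,\frac{2w_i\sigma_ir}\pi\int_0^{\pi/2}
		\frac{1-(1-r^{-2}\sin^2s)_+^k}{\sin^2s}\,ds\\
	&=\tilde\E\,\frac{2\sigma_i}\pi\int_0^1(1-r^2v^2)_+^{1/2}(1-v^2)^{k-1}\,dv
	=\frac{\sigma_i}\pi\,\mathrm B\bigl(\tfrac12,k+\tfrac12\bigr)\,
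		\tilde\E\,\E_\tau\bigl(1-\tau(r^2-1)\bigr)_+^{1/2},
\end{align*}
with $\tau$ as in Lemma~\ref{lem:betaprime}. By \eqref{eq:omega}, the factor in front equals
$\sqrt{2/\pi}\,w_ie^{-\omega(w_i)}$. Since $\frac1{4k-2}+\frac{0.225}k\le0.964\,w_i$,
Lemma~\ref{lem:betaprime} and \eqref{eq:r} yield
\begin{equation}\label{eq:Hi}
	H_i\ge\sqrt{2/\pi}\,\bigl(w_ie^{-\omega(w_i)}-0.241\,V_i\bigr).
\end{equation}

The function $e^{-\omega}$ is strictly convex, so it lies above its tangent at $L$. By
\eqref{eq:basic}, $\sum w_i(w_i-L)=-V$. Hence
\begin{equation}\label{eq:tangent}
	\sum_iw_ie^{-\omega(w_i)}\ge e^{-\omega(L)}+\omega'(L)e^{-\omega(L)}\,V .
\end{equation}
For $L\le\frac1{10}$, Lemma~\ref{lem:omega} gives
$\omega'(L)e^{-\omega(L)}\ge(\frac14-\frac1{800})e^{-1/40}>0.242$. Now \eqref{eq:haagerup},
\eqref{eq:Hi} and \eqref{eq:tangent} prove \eqref{eq:lower}.

If $\log R=-\omega(L)$, then $V=0$ and \eqref{eq:tangent} is an equality, so every $w_i$ equals
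$L$. Thus $S$ is a fair-coin sum, and Lemma~\ref{lem:omega} decides the parity and gives the
converse.
\end{proof}

% =====================================================================
\section{The upper bound}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $N_0$ such that every standardised sum with $N\ge N_0$ satisfies
\[
	\E|S|\ \le\ \sqrt{\frac2\pi}\;e^{\omega(L)}
	=\sqrt{\frac N\pi}\;\frac{\Gamma(N/2)}{\Gamma((N+1)/2)} .
\]
Equality holds if and only if $S$ is a fair-coin sum and $N$ is odd.
\end{theorem}

We first pass to a sum that is extremal for a variational problem. Its summands are uniformly
small, and the law of $(I,X_I,X_I')$ under $\Q$ is explicit. We then apply Jensen's inequality
to \eqref{eq:identity}. This produces two gains, one from $V$ and one from the size of $\zeta$,
and a loss proportional to the spread of the variances,
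\begin{equation}\label{eq:W}
	W:=\sum_iw_i(w_i-L)^2 .
\end{equation}
Lemma~\ref{lem:rigid} shows that the loss is negligible compared with the gains.

\subsection*{A bound of the right order}

Let $\Phi$ be the distribution function of a standard normal variable $Z$. The Berry--Esseen
theorem \cite[Ch.~V]{petrov} states that a sum $T=\sum Y_j$ of independent centred variables,
with variance $s^2>0$, satisfies $|\Pr\{T\le x\}-\Phi(x/s)|\le Cs^{-3}\sum\E|Y_j|^3$ for all
$x$. In a standardised sum, $\sum\E|X_j|^3\le\sqrt L$ and $1-\sqrt L\le\Var T_i\le1$. Therefore
\begin{equation}\label{eq:BE}
	\sup_x\bigl|\Pr\{T_i\le x\}-\Phi(x)\bigr|\le C\sqrt L ,
\end{equation}
the case $L\ge\frac14$ being trivial. The next lemma is a routine application of Stein's
method~\cite{stein}.

\begin{lemma}\label{lem:crude}
There is an absolute constant $C_0$ such that $|R-1|\le C_0L$ for every standardised sum.
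\end{lemma}

\begin{proof}
The function
\[
	f(x)=\sgn(x)\Bigl(\sqrt{\tfrac2\pi}\int_0^\infty e^{-|x|t-t^2/2}\,dt-1\Bigr)
\]
solves $f'(x)-xf(x)=|x|-\sqrt{2/\pi}$. Its derivative is Lipschitz, and $f''$ is odd and of
bounded variation. In particular $x\mapsto\E f''(Z+x)$ is odd and Lipschitz. By \eqref{eq:BE},
$|\E f''(T_i+x)|\le C(|x|+\sqrt L)$, and integration gives
\[
	\bigl|\E f'(T_i+x)-\E f'(T_i)\bigr|\le C(x^2+L).
\]
Since $\E X_if(T_i)=0$, we have
\[
	\E|S|-\sqrt{\tfrac2\pi}
	=\sum_i\Bigl(w_i\,\E f'(T_i+X_i)-\int_0^1\E\,X_i^2f'(T_i+sX_i)\,ds\Bigr).
\]
The contributions $w_i\E f'(T_i)$ cancel. What remains is at most
$C\sum_i(w_i^2+\E X_i^4+w_iL)\le3CL$ in absolute value.
\end{proof}

\subsection*{Extremal sums}

Let $0<\lambda<\frac1{12}$, to be chosen small, and define
\[
	\theta(t):=\omega(t)+2C_0\int_0^t\min\bigl\{1,(u/\lambda-1)_+\bigr\}\,du .
\]
This function is increasing and continuously differentiable. It satisfies $\theta\ge\omega$,
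with equality on $(0,\lambda]$, and $\theta(t)>C_0t$ for $t\ge3\lambda$. On $(0,3\lambda]$ we
have $\frac15\le\theta'\le C$. No constant $C$ or $c$ below depends on $\lambda$.

Call a standardised sum of $n$ terms \emph{extremal} if $\log R-\theta(L)$ is non-negative, and
is maximal among all standardised sums of $n$ terms. Terms equal to zero are allowed. Write
\[
	\Cr_i:=\{S\,S^i<0\},\qquad \alpha_i:=\Q\{I=i\}.
\]

\begin{lemma}\label{lem:extremal}
If some standardised sum of $n$ terms has $\log R\ge\theta(L)$, then an extremal sum of $n$ terms
exists. If $\lambda$ is small enough, every extremal sum has $L<3\lambda$ and $\Pr\{S=0\}=0$, and
for each $i$, almost surely,
\begin{gather}
	|X_i|\le b:=CL^{1/6}\le1,\label{eq:small}\\
	\tfrac13d_i\le\Pr(\Cr_i\mid X_i,X_i')\le\tfrac12d_i,\label{eq:pivot}\\
	\alpha_i=w_i+4\theta'(L)\bigl(V_i+w_i(w_i-L)\bigr).\label{eq:alpha}
\end{gather}
\end{lemma}

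\begin{proof}
By Lemma~\ref{lem:crude}, $\log R\ge\theta(L)$ forces $L<3\lambda$. The standardised $n$-tuples
of laws with $L\le3\lambda$ form a weakly compact set, because the squares are uniformly
integrable. On this set $R$ is continuous and $L$ is lower semicontinuous. So the maximum is
attained.

Take an extremal sum and put $m=\E|S|$. For sums that are not standardised, the functional takes
the scale-invariant form
\[
	\log\E|S|-\tfrac12\log\E S^2-\theta\Bigl(\frac{\sum_j\E X_j^4}{(\E S^2)^2}\Bigr)
	+\text{const}.
\]
Mix the law of $X_i$, with a small weight, with the law of a bounded centred variable $Y$, and
differentiate at weight zero. (Varying one law at a time is a method of
Hoeffding~\cite{hoeffding}.) We obtain $\E\,\Psi_i(Y)\le\E\,\Psi_i(X_i)$, where
\[
	\Psi_i(x)=\E|T_i+x|-\psi(x),\quad \psi(x)=Ax^2+Bx^4,\quad
	A=m\bigl(\tfrac12-2L\theta'(L)\bigr),\quad B=m\,\theta'(L).
\]
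By Lemma~\ref{lem:crude}, $A=(2\pi)^{-1/2}+O(L)$ and $c\le B\le C$.

The continuous function $\Psi_i$ is bounded above, and we have shown that its least concave
majorant takes the value $\E\,\Psi_i(X_i)$ at $0$. A supporting line at $0$ lies above $\Psi_i$
and has the same expectation under the law of $X_i$. So it equals $\Psi_i$ on the support of
$X_i$. At each point $x$ of that support, the convex function $\E|T_i+\cdot\,|$ is thus touched
from above by a smooth function, and is differentiable. This means that $\Pr\{T_i=-x\}=0$, whence
$\Pr\{S=0\}=0$. It also means that $2\Pr\{T_i+x>0\}-\psi'(x)$ is constant on the support. For
support points $x'<x$, with $d=x-x'$, we conclude that
\begin{equation}\label{eq:EL}
	\Pr\{T_i+x'<0<T_i+x\}=\frac{\psi'(x)-\psi'(x')}2=d\,\bigl(A+2B(x^2+xx'+x'^2)\bigr).
\end{equation}

By \eqref{eq:BE}, the left side is at most $(2\pi)^{-1/2}d+C\sqrt L$. As
$x^2+xx'+x'^2\ge d^2/4$, it follows that $d^3\le C(\sqrt L+Ld)$, and so $d\le CL^{1/6}$. Since
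$X_i$ is centred, this proves \eqref{eq:small}. The last factor in \eqref{eq:EL} is now
$(2\pi)^{-1/2}+o(1)$, which gives \eqref{eq:pivot}. Finally, by \eqref{eq:Q} and \eqref{eq:EL},
\[
	m\,\alpha_i=\Cov\bigl(X_i,\psi'(X_i)\bigr)=2Aw_i+4B\,\E X_i^4 ,
\]
and this is \eqref{eq:alpha}.
\end{proof}

\subsection*{Nearly symmetric crossings force nearly equal variances}

For an odd number of fair coins, a resampling that changes the sign of $S$ carries $S$ to $-S$.
We measure the failure of this property by
\begin{equation}\label{eq:Delta}
	\Delta_i:=\E\bigl[d_i\,(S+S^i)^2;\ \Cr_i\bigr],\qquad \Delta:=\sum_i\Delta_i .
\end{equation}
We first estimate the resamplings that leave an interval.

\begin{lemma}\label{lem:exit}
Let $S$ be a standardised sum, fix $i$, and let $a>0$ and $z\in\R$ satisfy $a|z|\le1$. Put
$U=T_i+z$, and $U^j=U-X_j+X_j'$ for $j\ne i$. Then
\[
	\sum_{j\ne i}\E\bigl[d_jU^2;\ |U|<a\le|U^j|\bigr]
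	\le\frac Ca\,\E\bigl[U^2;\ |U|<a\bigr]+CaV .
\]
\end{lemma}

\begin{proof}
All sums run over $j\ne i$. Put $D=\E[U^2;|U|<a]$ and $H=\sum_j\E[d_j^2U^2;|U|<a]$. The variable
$\xi=\sum_j(X_j^2-w_j)$ has $\E\xi^2\le V$, and
$\sum_j\E(d_j^2\mid X_j)\le2+\xi\le3+\xi^2$. Hence
\begin{equation}\label{eq:H}
	H\le3D+a^2V .
\end{equation}
Split the sum to be estimated into the part $\Sigma_1$ where $d_j\ge a/2$ and the part $\Sigma_2$
where $d_j<a/2$. Clearly $\Sigma_1\le2H/a$.

To bound $\Sigma_2$, let $\chi(u)=u^3\mathbf 1_{\{|u|<a\}}$. On the one hand,
\[
	\E\,T_i\chi(U)=\E\,(U-z)\chi(U)\ge-a|z|D\ge-D .
\]
On the other hand, exchanging $X_j$ and $X_j'$ gives
\begin{align*}
	\E\,T_i\chi(U)
	&=\frac12\sum_j\E\bigl[(U-U^j)\bigl(U^3-(U^j)^3\bigr);\ |U|<a,\ |U^j|<a\bigr]\\
	&\qquad+\sum_j\E\bigl[(U-U^j)U^3;\ |U|<a\le|U^j|\bigr].
\end{align*}
The first line is at most $\frac32H$. In the second line, if $d_j\ge a/2$, the integrand is at
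most $2d_j^2U^2$. If $d_j<a/2$, then $|U|>a/2$, and $U^j$ lies on the same side of zero as $U$
but further out. The integrand is then $-d_j|U|^3\le-\frac a2d_jU^2$. Therefore
$\frac a2\Sigma_2\le\frac72H+D$, and \eqref{eq:H} completes the proof.
\end{proof}

\begin{lemma}\label{lem:rigid}
If $\lambda$ is small enough, every extremal sum satisfies $W\le C\sqrt L\,(\Delta+V)$.
\end{lemma}

\begin{proof}
Put $\Lambda_i=\sum_jw_j(\sigma_i-\sigma_j)_+^2$. By \eqref{eq:basic},
\begin{equation}\label{eq:Wpairs}
	W=V^2+\sum_{i,j}w_iw_j(w_i-w_j)_+^2\le LV+4\sum_iw_i^2\Lambda_i .
\end{equation}
We shall prove that, for every $i$ with $w_i>0$,
\begin{equation}\label{eq:Lambda}
	\Lambda_i\le C\Bigl(\Delta+V+\frac{\Delta_i+V_i}{w_i}\Bigr).
\end{equation}
Since $\sum w_i^2\le L$ and $w_i\le\sqrt L$, the lemma then follows from \eqref{eq:Wpairs}. If
$V_i>w_i^2/4$, then \eqref{eq:Lambda} holds because $\Lambda_i\le w_i$. So assume that
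$V_i\le w_i^2/4$.

\smallskip
(i) \emph{From variances to jumps.} Let $e_i=\bigl||X_i|-\sigma_i\bigr|$, so that
$\E e_i^2\le V_i/w_i$. Let $\epsilon_i=1$ if $X_i>0$, and $\epsilon_i=-1$ otherwise. Define $e_i'$
and $\epsilon_i'$ in the same way from $X_i'$. We have
$\sigma_i|\E\epsilon_i|=|\E(\sigma_i\epsilon_i-X_i)|\le\E e_i\le\sigma_i/2$. Thus the event
$O=\{\epsilon_i\ne\epsilon_i'\}$ has conditional probability at least $\frac14$, given all the
variables other than $X_i'$. With \eqref{eq:pivot} we get, for $j\ne i$,
\[
	\E[d_j;\ \Cr_j\cap O]\ge\tfrac14\E[d_j;\ \Cr_j]\ge w_j/6 .
\]
On $O$ we have $d_i\ge2\sigma_i-e_i-e_i'$. Considering the cases $d_i\ge\sigma_i$ and
$d_i<\sigma_i$ in turn, we find that on $O$
\[
	2(\sigma_i-\sigma_j)_+\le2(e_i+e_i')+(d_j-2\sigma_j)_+
	+(d_i-d_j)_+\mathbf 1_{\{d_i\ge\sigma_i\}} .
\]
Square, multiply by $d_j\mathbf 1_{\Cr_j\cap O}$, take expectations and sum over $j\ne i$. This
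gives $\Lambda_i\le C(E_1+E_2+E_3)$, where
\begin{gather*}
	E_1=\sum_{j\ne i}\E\bigl[d_j(e_i^2+e_i'^2);\ \Cr_j\bigr],\qquad
	E_2=\sum_{j\ne i}\E\bigl[d_j(d_j-2\sigma_j)_+^2;\ \Cr_j\bigr],\\
	E_3=\sum_{j\ne i}\E\bigl[d_j(d_i-d_j)_+^2;\ \Cr_j,\ d_i\ge\sigma_i\bigr].
\end{gather*}

(ii) \emph{The terms $E_1$ and $E_2$.} As in \eqref{eq:cov},
\[
	\sum_{j\ne i}\E\bigl[d_j\mathbf 1_{\Cr_j}\mid X_i,X_i'\bigr]
	=\E\bigl[T_i\sgn S\mid X_i\bigr]\le\E|T_i|\le1 .
\]
Hence $E_1\le2V_i/w_i$. Next, with $u=\max(|X_j|,|X_j'|)$ we have $d_j\le2u$, and so
$d_j(d_j-2\sigma_j)_+\le4|u^2-w_j|$. By \eqref{eq:pivot},
\[
	E_2\le\tfrac12\sum_j\E\,d_j^2(d_j-2\sigma_j)_+^2\le16V .
\]

(iii) \emph{The term $E_3$.} Condition on $X_i$ and $X_i'$, with $d_i\ge\sigma_i$. We use the
notation of Lemma~\ref{lem:exit} with $a=d_i/2$ and $z=(X_i+X_i')/2$; both are at most $1$ in
absolute value by \eqref{eq:small}. Then $U=(S+S^i)/2$ and $\Cr_i=\{|U|<a\}$.

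Suppose that $\Cr_j$ occurs and $d_j<d_i$. Exactly one of $S$ and $S^j$ has the sign of
$X_i-X_i'$. Exchanging $X_j$ and $X_j'$, we may assume at the cost of a factor $2$ that it is
$S$. Then $0<|S|<d_j<2a$, and
\[
	|U|=\bigl|a-|S|\bigr|<a,\qquad |U^j|=a+|S^j|>a,\qquad |S+S^j|=\bigl|2|S|-d_j\bigr| .
\]
In particular $d_i-d_j\le2|U|+|S+S^j|$. Now apply Lemma~\ref{lem:exit}, use $1/a\le2d_i/w_i$, and
remove the conditioning:
\[
	E_3\le C\Delta+\frac C{w_i}\,\E\bigl[d_iU^2;\ \Cr_i\bigr]+CV
	\le C\Bigl(\Delta+V+\frac{\Delta_i}{w_i}\Bigr).
\]
Together with (i) and (ii), this proves \eqref{eq:Lambda}.
\end{proof}

\subsection*{Comparison with the fair coin}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that, if $\lambda$ is a small enough absolute constant, every extremal sum is a
fair-coin sum with $\log R=\omega(L)=\theta(L)$.

Let $\eta(u)=u^{-1}\log\cosh\sqrt u=\frac12-\frac u{12}+\cdots$. The function $\log\cosh\sqrt u$
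is concave, so $\eta$ is decreasing; and $\eta$, $\eta'$, $\eta''$ are bounded on $[0,\infty)$.
By \eqref{eq:beta},
\[
	g(y):=\frac{e^{\omega(L)}}{\sqrt{2\pi}}\,\cosh^{-N-1}\bigl(y\sqrt L\bigr)
\]
is a probability density. It tends to the standard normal density as $L\to0$. Since $N\ge4$ and
$\eta$ decreases, $g(y)\le C\cosh^{-4}(y/2)\le Ce^{-2|y|}$. This bound justifies the limits
below.

Take an extremal sum, and write $\log M_i=K_i^{\rm e}+K_i^{\rm o}$, the sum of an even and an odd
function. Put
\[
	\Omega(y)=\sum_jK_j^{\rm o}(y)+K_I^{\rm o}(y),\qquad
	\Xi(y)=\sum_jK_j^{\rm e}(y)+K_I^{\rm e}(y)-(N+1)\log\cosh\bigl(y\sqrt L\bigr).
\]
We have $2/\E|S|=\sqrt{2\pi}/R$. Averaging the integrand of \eqref{eq:identity} at $y$ and $-y$,
we obtain
\[
	\frac{e^{\omega(L)}}R=\int_\R g(y)\,\E_\Q\Bigl[\cosh\bigl(y\zeta-\Omega(y)\bigr)\,
	e^{-\Xi(y)}\Bigr]dy .
\]
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
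	\omega(L)-\log R\ge J_1-J_2,
\end{equation}
where
\[
	J_1=\int_\R g(y)\,\E_\Q\log\cosh\bigl(y\zeta-\Omega(y)\bigr)\,dy\ge0,\qquad
	J_2=\int_\R g(y)\,\E_\Q\,\Xi(y)\,dy .
\]

(i) \emph{The even part.} We have $M_j(y)M_j(-y)\le(\E\cosh yX_j)^2$. Comparison of power series
shows that the second derivative of $u\mapsto\cosh(y\sqrt u)$ is at most
$\frac1{12}y^4\cosh by$ on $[0,b^2]$. Taylor's formula at $u=w_j$ therefore gives
\[
	K_j^{\rm e}(y)\le\log\E\cosh yX_j\le\log\cosh(\sigma_jy)+\frac{V_j}{24}\,y^4\cosh by .
\]
Here $\int g(y)\,y^4\cosh by\,dy=3+o(1)$, and $\max_j\alpha_j=o(1)$ by \eqref{eq:alpha}. Define
\[
	G(w)=\int_\R g(y)\log\cosh(y\sqrt w)\,dy=w\,\gamma(w),\qquad
	\gamma(w)=\int_\R g(y)\,y^2\eta(y^2w)\,dy .
\]
Since $NG(L)=\gamma(L)$, we get
\begin{equation}\label{eq:J2split}
	J_2\le\Bigl[\sum_jw_j\gamma(w_j)-\gamma(L)\Bigr]+\Bigl[\sum_j\alpha_jG(w_j)-G(L)\Bigr]
	+\Bigl(\frac18+o(1)\Bigr)V .
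\end{equation}
Now $|\gamma''|\le C$, $\gamma'(L)=-\frac14+o(1)$ and $G'(L)=\frac12+o(1)$. As
$\sum w_j(w_j-L)=-V$, the first bracket is at most $(\frac14+o(1))V+CW$. Since $G$ is concave,
the second is at most $G'(L)\sum\alpha_j(w_j-L)$. By \eqref{eq:alpha},
\[
	\sum_j\alpha_j(w_j-L)=-V+4\theta'(L)\Bigl(\sum_jV_j(w_j-L)+W\Bigr)\le-(1-o(1))V+CW .
\]
The coefficients of $V$ in \eqref{eq:J2split} add up to $\frac14-\frac12+\frac18+o(1)$. Hence
\begin{equation}\label{eq:J2}
	J_2\le-\Bigl(\frac18-o(1)\Bigr)V+CW .
\end{equation}

(ii) \emph{The odd part.} Since $M_j\ge1$, we have $|K_j^{\rm o}(y)|\le|\E\sinh yX_j|$. With
$s(u)=\sinh(y\sqrt u)/\sqrt u$, the centring gives
\[
	\E\sinh yX_j=\E\,X_j\bigl(s(X_j^2)-s(w_j)\bigr).
\]
For $|y|\le1$ and $0\le u\le1$ we have $|s'(u)|\le\frac16\cosh1<\frac12$. By the Cauchy--Schwarz
inequality, $|K_j^{\rm o}(y)|\le\frac12\sqrt{w_jV_j}$, and hence $|\Omega(y)|\le\sqrt V\le1$ for
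$|y|\le1$. Also $|\zeta|\le1$ by \eqref{eq:small}. Restrict the integral $J_1$ to
$\frac12\le y\le1$, where $g\ge c$, and use $\log\cosh x\ge cx^2$ for $|x|\le2$. This yields
\[
	\E_\Q\,\zeta^2\le C(J_1+V).
\]
Under $\Q$ we have $S+S^I=2\zeta-(X_I+X_I')$. Moreover $\Delta=\E|S|\cdot\E_\Q(S+S^I)^2$ and
$\E|S|\le1$. By \eqref{eq:pivot},
\[
	\Delta\le8\,\E_\Q\,\zeta^2+2\sum_i\E\bigl[d_i(X_i+X_i')^2;\ \Cr_i\bigr]
	\le8\,\E_\Q\,\zeta^2+\sum_i\E\bigl(X_i^2-X_i'^2\bigr)^2 .
\]
The last sum is $2V$, so $\Delta\le C(J_1+V)$. Lemma~\ref{lem:rigid} now gives
\begin{equation}\label{eq:Wfinal}
	W\le C\sqrt L\,(J_1+V).
\end{equation}

(iii) \emph{Conclusion.} Recall that $L<3\lambda$. For small $\lambda$, the estimates
\eqref{eq:jensen}, \eqref{eq:J2} and \eqref{eq:Wfinal} combine to
\[
	\omega(L)-\log R\ge\tfrac1{10}(J_1+V)\ge0 .
\]
But an extremal sum has $\log R\ge\theta(L)\ge\omega(L)$. Thus $\log R=\theta(L)=\omega(L)$ and
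$J_1=V=0$, and then $W=0$ by \eqref{eq:Wfinal}. So each non-zero summand is $\pm\sqrt L$ with
equal probabilities, and $S$ is a fair-coin sum. By Lemma~\ref{lem:omega}, $N$ is odd.

Fix such a $\lambda$, which does not depend on $n$, and let $N_0=1/\lambda$. Consider any
standardised sum with $L\le\lambda$ and $\log R\ge\omega(L)=\theta(L)$. By
Lemma~\ref{lem:extremal} there is an extremal sum with the same number of terms, and we have just
seen that the maximum of $\log R-\theta(L)$ is $0$. So the given sum is itself extremal. It is
therefore a fair-coin sum with $N$ odd, and $\log R=\omega(L)$. Conversely, every such sum gives
equality, by Lemma~\ref{lem:omega}.
\end{proof}

% =====================================================================
\section{Consequences}\label{sec:consequences}

From now on we take $N_0\ge1600$. Since $\omega$ is strictly increasing, the two theorems solve
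the following extremal problems.

\begin{corollary}[Exact extreme values]\label{cor:extreme}
Let $k\ge N_0$ be an integer, and consider all standardised sums, with any number of terms, such
that $\sum\E X_i^4\le1/k$. If $k$ is even, the minimum of $\E|S|$ is
$\sqrt k\,\binom k{k/2}2^{-k}$. If $k$ is odd, the maximum of $\E|S|$ is
$\sqrt k\,\binom{k-1}{(k-1)/2}2^{1-k}$. In each case the only extremiser is the fair-coin sum
with $N=k$.
\end{corollary}

\begin{corollary}[Identically distributed summands]\label{cor:iid}
Let $Y_1,\dots,Y_n$ be independent and identically distributed, with mean $\mu$, variance
$\sigma^2>0$ and finite kurtosis $\kappa=\E(Y_1-\mu)^4/\sigma^4$. If $n\ge N_0\kappa$, then
\[
	\sigma\sqrt{\frac{2n}\pi}\;e^{-\kappa/(4n)}<\E\,|Y_1+\dots+Y_n-n\mu|
	<\sigma\sqrt{\frac{2n}\pi}\;e^{\kappa/(4n)} .
\]
The constant $\frac14$ cannot be lowered on either side, however large $N_0$ is taken.
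\end{corollary}

\begin{proof}
Here $L=\kappa/n$, and $\omega(L)<L/4$. Sharpness follows from the fair coin, since
$\omega(t)\sim t/4$ as $t\to0$.
\end{proof}

\begin{example}[The Frame--Johnson coefficient]
For the Bernoulli law, $\kappa=(pq)^{-1}-3$. As $h$ runs over $[0,1]$, the coefficient
\eqref{eq:frame} fills the interval from $-(\kappa+2)/12$ to $(\kappa+5)/24$. This interval lies
in $[-\kappa/4,\kappa/4]$, as Corollary~\ref{cor:iid} requires, and reaches its ends only for
$p=\frac12$. The parity oscillation $\mp1/(4N)$ of \cite[\S4]{e1} is thus the widest that is
possible for a given Lyapunov ratio.
\end{example}

For $f\colon\{-1,1\}^n\to[-1,1]$, write $\hat f(i)=\E\,\varepsilon_if(\varepsilon)$, where the
$\varepsilon_i$ are independent fair signs. The $2/\pi$ theorem of Khot, Kindler, Mossel and
O'Donnell~\cite{kkmo} states that $\sum\hat f(i)^2\le2/\pi+O(\max|\hat f(i)|)$; see \cite{yu} for
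recent work on its sharp form. Majority on an odd number $k$ of bits has $k$ first-level
coefficients, all equal to $\beta_k=\binom{k-1}{(k-1)/2}2^{1-k}$.

\begin{corollary}[Majority is exactly optimal]\label{cor:majority}
Let $k\ge N_0$ be odd and let $n$ be arbitrary. If $f\colon\{-1,1\}^n\to[-1,1]$ satisfies
$|\hat f(i)|\le\beta_k$ for all $i$, then $\sum_i\hat f(i)^2\le k\beta_k^2$.
\end{corollary}

\begin{proof}
Put $s=(\sum\hat f(i)^2)^{1/2}$ and suppose that $s>\sqrt k\,\beta_k$. The standardised sum
$S=s^{-1}\sum\hat f(i)\varepsilon_i$ has $L\le\beta_k^2/s^2<1/k$. By
Corollary~\ref{cor:extreme}, $s=\E\,fS\le\E|S|\le\sqrt k\,\beta_k$, a contradiction.
\end{proof}

% =====================================================================
\section{Concluding remarks}

\begin{enumerate}
\item Some restriction on $N$ is necessary in the lower bound. The standardised difference of two
	independent Bernoulli variables with parameter $p$ has $L=(2pq)^{-1}-\frac32$ and
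	$\E|S|=(L+\frac32)^{-1/2}$. At $L=\frac12$ it is a fair-coin sum, and there the derivative of
	$\log R$ with respect to $L$ is $-\frac14<-\omega'(\frac12)$. Hence $\log R<-\omega(L)$ when
	$N$ is slightly less than $2$.
\item Small values of $N$ are not settled here. We do not know whether the lower bound holds for
	all $N\ge2$, or whether the upper bound needs any restriction. Compactness was used only to
	produce a maximiser, so the proof of Theorem~\ref{thm:upper} can be made to give a numerical
	value of $N_0$, but we have not computed one.
\item For real $N\ge N_0$, the supremum of $\log R$ under the constraint $L\le1/N$ lies between
	$\omega(1/(N+2))$ and $\omega(1/N)$, and so does the supremum of $-\log R$. Both are
	therefore $1/(4N)+O(N^{-2})$. Their exact values are found here only at integers of the
	appropriate parity.
\end{enumerate}

\end{document}
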